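# An exact convergence criterion for a method of multipliers with slowly varying or monotone penalties, for variational inequalities on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating direction method of multipliers for linearly constrained monotone variational inequalities on compact convex sets, with penalties $\beta_k>0$ and a multiplier step factor below the golden ratio. Let $h_k=\min\{\beta_k,1/\beta_k\}$, and suppose that $\beta_k/\beta_{k-1}-1=o(h_k)$. If the penalties are bounded above or Slater's condition holds, then $\sum h_k^2=\infty$ implies that the optimality residual of the last iterate tends to zero. If $\sum h_k^2<\infty$, the method fails on a planar problem satisfying Slater's condition. The penalties need not be monotone, have summable changes, or stay away from zero. For convex programs the same statements hold with $o(\sqrt{h_k})$ and $\sum h_k$. When the penalties are monotone, with arbitrary jumps, and every solution has a multiplier, the same two series decide the convergence of the multipliers (if $\beta_k\to0$) or of the primal images (if $\beta_k\to\infty$) to optimal ones.

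*Keywords:* Monotone variational inequality; Decomposition; Method of multipliers; Variable penalty; Necessary and sufficient condition

## 1. Introduction

Equilibrium models of traffic networks and spatial markets lead to large variational inequalities whose groups of variables are tied together only by linear equations [1]. The alternating direction method of multipliers treats the groups one at a time. Its performance depends on a penalty parameter, which is often changed during the computation. This paper asks how large or how small that parameter may become before convergence is lost.

The problem is to find $u^*\in\Omega$ such that

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega,\tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad \Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{2}$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex, $b\in\mathbb R^l$, $\Omega\ne\emptyset$, and $f,g$ are continuous and monotone. With a multiplier $\lambda$ for the equation, one seeks $w^*\in\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^l$ such that

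$$(w-w^*)^TQ(w^*)\ge0,\quad\forall w=(x,y,\lambda)\in\mathcal W,\qquad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{3}$$

The method goes back to Glowinski and Marrocco [2] and Gabay and Mercier [3]. Iteration $k$ solves a subproblem in $x$, then one in $y$, both with penalty $\beta_k$, and subtracts $\gamma\beta_k(Ax^k+By^k-b)$ from the multiplier. We work throughout in the classical range $0<\gamma<(1+\sqrt5)/2$ of [4].

He and Yang [5] proved a contraction inequality for variable penalties. Assuming that (3) is solvable, they deduced that $Ax^k+By^k-b$ and $B(y^k-y^{k-1})$ tend to zero when $\{\beta_k\}$ is nondecreasing, or nonincreasing with a positive lower bound. Their passage to the optimality residual uses an upper bound on $\beta_k$ as well. Later analyses [6–9] let the penalty move in both directions, under summability conditions on its changes. Xiao and Razaviyayn [10] dispense with summability, but estimate only the best iterate. They treat convex programs with $\gamma=1$, bounded iterates, and penalties in a compact subinterval of $(0,\infty)$. For unbounded nondecreasing penalties, Lin, Liu and Li [11], following [12], showed that $\sum1/\beta_k=\infty$ is necessary and sufficient for primal convergence of a linearized method on convex programs with bounded subdifferentials.

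To state our results, put

$$h_k=\min\{\beta_k,1/\beta_k\},\qquad\delta_k=|\beta_k/\beta_{k-1}-1|.\tag{4}$$

Let $\nu=2$ for variational inequalities and $\nu=1$ for convex programs on $\mathcal X\times\mathcal Y$. We call $\{\beta_k\}$ *slowly varying* if

$$\delta_k^2=o(h_k^\nu).\tag{5}$$

The convergence criterion is

$$\sum_{k=1}^\infty h_k^\nu=\infty.\tag{6}$$

The main result, Theorem 1, states that (5) and (6) force the optimality residual of the last iterate to zero, provided that $\{\beta_k\}$ is bounded above or Slater's condition holds. It contains the residual convergence of [5] for bounded monotone penalties, without requiring that a multiplier exist. Under Slater's condition it admits sequences with $\liminf\beta_k=0$ and $\limsup\beta_k=\infty$.

Theorem 2 treats monotone penalties without (5). If every solution has a multiplier, then (6) gives convergence of $\lambda^k$ when $\beta_k\to0$, and of $(Ax^k,By^k)$ when $\beta_k\to\infty$. Theorem 3 shows that every slowly varying or monotone sequence violating (6) fails on some problem.

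The two exponents in (6) are those found by Brézis and Lions [13] for the proximal point method. For $\gamma=1$, residuals of the present method on convex programs are known to decrease when the penalty is fixed [14] or nonincreasing [15]. Our main task is to find a substitute for this property when the penalty oscillates. To do so we sum monotonicity inequalities over all earlier iterates with geometric weights, in the spirit of Zames and Falb [16].

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $P_{\mathcal X}$ for the projection on $\mathcal X$, and $\mathcal N_{\mathcal X}$ for its normal cone. For any sequence, $\Delta\zeta^k=\zeta^k-\zeta^{k-1}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem and on the run, but not on iteration indices or on the parameters $T,H$ used below.

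## 2. Assumptions and the method

The following hypotheses are in force throughout.

**Assumption A.** The sets $\mathcal X,\mathcal Y$ are compact and convex, $\Omega\ne\emptyset$, and the problem is of one of two types.

(V) It is (1)–(2), with $f,g$ continuous and monotone on $\mathcal X,\mathcal Y$. We put $\mathcal F=f+\mathcal N_{\mathcal X}$, $\mathcal G=g+\mathcal N_{\mathcal Y}$ and $\nu=2$.

(C) It is the program

$$\min\{\theta_1(x)+\theta_2(y)\mid(x,y)\in\Omega\},\tag{7}$$

with $\theta_1,\theta_2$ convex and continuous on $\mathcal X,\mathcal Y$, and equal to $+\infty$ elsewhere. We put $\mathcal F=\partial\theta_1$, $\mathcal G=\partial\theta_2$ and $\nu=1$.

In both cases $\mathcal F$ and $\mathcal G$ are monotone and have closed graphs. Let

$$\mathcal W^*=\{(x,y,\lambda)\mid A^T\lambda\in\mathcal F(x),\ B^T\lambda\in\mathcal G(y),\ Ax+By=b\}.$$

In case (V) this is the solution set of (3). It may be empty. A solution $u^*$ *has a multiplier* if $(u^*,\lambda^*)\in\mathcal W^*$ for some $\lambda^*$.

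*Slater's condition* means that $0$ lies in the relative interior of $\mathcal C=A\mathcal X+B\mathcal Y-b$. By standard duality [17, Section 28], every solution has a multiplier in each of these situations: Slater's condition holds; the problem is of type (V) with polyhedral $\mathcal X,\mathcal Y$; the problem is of type (C) and $\mathcal W^*\ne\emptyset$.

### 2.1. Description of the decomposition method

*Step 0:* Choose $\gamma\in(0,(1+\sqrt5)/2)$, $y^0\in\mathcal Y$ and $\lambda^0\in\mathbb R^l$. Set $k=1$.

*Step 1:* Choose $\beta_k>0$, and find $x^k$ with

$$A^T[\lambda^{k-1}-\beta_k(Ax^k+By^{k-1}-b)]\in\mathcal F(x^k).\tag{8}$$

*Step 2:* Find $y^k$ with

$$B^T[\lambda^{k-1}-\beta_k(Ax^k+By^k-b)]\in\mathcal G(y^k).\tag{9}$$

*Step 3:* Set

$$\lambda^k=\lambda^{k-1}-\gamma\beta_k(Ax^k+By^k-b).\tag{10}$$

*Step 4:* Stop if $(1+\beta_k^2)(\|Ax^k+By^k-b\|^2+\|B\Delta y^k\|^2)$ is below a given tolerance. Otherwise increase $k$ by one and return to Step 1.

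**Remark 1.** In case (V), Steps 1–3 are those of [5]. The subproblems are solvable by compactness, and any of their solutions may be taken. We analyse the infinite sequence $w^k=(x^k,y^k,\lambda^k)$ obtained without stopping.

**Remark 2.** Our sufficient conditions concern only the realized sequence $\{\beta_k\}$. It may therefore be chosen adaptively from earlier iterates.

## 3. Convergence analysis

We measure optimality by the residual $\rho(w)\ge0$ defined by

$$\rho(w)^2=\operatorname{dist}(A^T\lambda,\mathcal F(x))^2+\operatorname{dist}(B^T\lambda,\mathcal G(y))^2+\|Ax+By-b\|^2.$$

Because the graphs are closed, a convergent sequence along which $\rho\to0$ has its limit in $\mathcal W^*$. In case (V), the error $e(w)=w-P_{\mathcal W}[w-Q(w)]$ used in [5] satisfies $\|e(w)\|\le\rho(w)$. Indeed, projections are nonexpansive, and $x=P_{\mathcal X}[x+\zeta]$ for all $\zeta\in\mathcal N_{\mathcal X}(x)$.

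Write

$$\begin{gathered}p^k=Ax^k,\quad q^k=By^k-b,\quad r^k=p^k+q^k,\quad s^k=\Delta q^k,\quad d^k=\beta_ks^k,\\ \eta^k=\lambda^{k-1}-\beta_kr^k,\qquad\xi^k=\eta^k+d^k.\end{gathered}\tag{11}$$

Then $A^T\xi^k\in\mathcal F(x^k)$, $B^T\eta^k\in\mathcal G(y^k)$, and

$$\Delta\lambda^k=-\gamma\beta_kr^k,\qquad\Delta\eta^k=(1-\gamma)\beta_{k-1}r^{k-1}-\beta_kr^k.\tag{12}$$

Monotonicity gives, for all $i,j\ge1$,

$$\langle\xi^i-\xi^j,p^i-p^j\rangle\ge0,\qquad\langle\eta^i-\eta^j,q^i-q^j\rangle\ge0.\tag{13}$$

The range of $\gamma$ allows us to fix $\kappa$ with $(1-\gamma)^2<\kappa<2-\gamma$. For all vectors $a,a',v$ we then have

$$(2-\gamma)\|a\|^2+\|v\|^2-2(1-\gamma)\langle a',v\rangle\ge\kappa(\|a\|^2-\|a'\|^2)+c(\|a\|^2+\|a'\|^2+\|v\|^2),\tag{14}$$

since the left side minus the $\kappa$-term is a positive definite quadratic form.

In Lemmas 1–3 we assume that **$\{\beta_k\}$ is bounded above or Slater's condition holds**. Let $\chi=1$ if Slater's condition holds and $\chi=0$ otherwise. Define

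$$\mu_k=1+\chi\beta_k^2,\quad V_k=\mu_k(\|r^k\|^2+\|s^k\|^2),\quad N_k=1+\max_{j\le k}\sqrt{V_j},\quad z^k=(\chi\lambda^k,q^k).\tag{15}$$

For both values of $\chi$,

$$ch_k\le\beta_k/\mu_k\le Ch_k,\qquad c\beta_k^2\le\mu_k\le Ch_k^{-2},\qquad\rho(w^k)^2\le CV_k.\tag{16}$$

Our goal is thus $V_k\to0$. We begin with the motion of the multipliers. Let $\sigma(\lambda)=\max_{r\in\mathcal C}\langle\lambda,r\rangle$. This function is convex and Lipschitz, and it is nonnegative because $0\in\mathcal C$.

**Lemma 1.** *For every $\lambda$ in the segment $[\lambda^{k-1},\lambda^k]$,*

$$0\le\sigma(\lambda)-\langle\lambda,r^k\rangle\le CN_k.\tag{17}$$

*Moreover, for $0\le j<k$,*

$$\|z^k\|\le CN_k,\qquad\|\lambda^k-\lambda^j\|\le CN_k\Big(1+\sum_{i=j+1}^kh_i\Big)^{1/2}.\tag{18}$$

**Proof.** The first inequality in (17) holds because $r^k\in\mathcal C$. For $x\in\mathcal X$, the number $\langle\xi^k,Ax-p^k\rangle$ is at most $\langle f(x^k),x-x^k\rangle$ in case (V), and at most $\theta_1(x)-\theta_1(x^k)$ in case (C). Hence it is at most $C$. Likewise $\langle\eta^k,By-b-q^k\rangle\le C$ for $y\in\mathcal Y$. Adding and maximizing over $x,y$ gives

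$$\sigma(\eta^k)-\langle\eta^k,r^k\rangle\le C(1+\|d^k\|)\le CN_k.$$

Since $\|\lambda-\eta^k\|\le\beta_k\|r^k\|\le CN_k$ and $\mathcal C$ is bounded, (17) follows.

Suppose that $\chi=1$, and let $\mathcal L$ be the span of $\mathcal C$. Slater's condition gives $\sigma(\lambda)\ge c\|P_{\mathcal L}\lambda\|$. As $\lambda^k-\lambda^0\in\mathcal L$, we obtain $\sigma(\lambda^k)\ge c(\|\lambda^k\|-\|\lambda^0\|)$. If $\|\lambda^k\|>\|\lambda^{k-1}\|$, then $\langle\lambda^k,r^k\rangle<0$ by (12), and (17) yields $\|\lambda^k\|\le CN_k$. Since $N_k$ is nondecreasing, induction gives this bound for all $k$. This proves (18).

Suppose that $\chi=0$. Then $N_k$ and $z^k$ are bounded. Put $t_k=\gamma\sum_{i\le k}\beta_i$, and let $\Lambda$ be the piecewise affine curve with $\Lambda(t_k)=\lambda^k$. On $(t_{k-1},t_k)$ we have $\Lambda'=-r^k$. By (17), almost everywhere,

$$\langle\Lambda',\Lambda-\zeta\rangle\le\sigma(\zeta)-\sigma(\Lambda)+C,\quad\forall\zeta\in\mathbb R^l.\tag{19}$$

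Taking $\zeta=0$ gives $\|\Lambda(t)\|^2\le\|\lambda^0\|^2+Ct$.

Fix $t\ge t_1$ and $H\in(0,t]$. We compare $\Lambda$ with the gradient flow of $\sigma$. By [18, Chapter III], there is a Lipschitz curve $\psi$ on $[t-H,t]$ with $\psi(t-H)=\Lambda(t-H)$ such that, almost everywhere,

$$-\psi'\in\partial\sigma(\psi),\qquad(\sigma\circ\psi)'=-\|\psi'\|^2.$$

Add $\langle\psi',\psi-\Lambda\rangle\le\sigma(\Lambda)-\sigma(\psi)$ to (19) with $\zeta=\psi$, and integrate. This gives $\|\Lambda-\psi\|^2\le CH$ on $[t-H,t]$.

The function $\varphi(a)=\|\psi(t-a)-\psi(t)\|^2$ satisfies, for almost every $a\in(0,H)$,

$$\varphi'(a)\ge2[\sigma(\psi(t-a))-\sigma(\psi(t))]=2\int_{t-a}^t\|\psi'\|^2\ge\frac{2\varphi(a)}a.$$

Thus $\varphi(a)/a^2$ is nondecreasing. It follows that the mean velocity $\Upsilon(a)=\|\Lambda(t)-\Lambda(t-a)\|/a$ obeys

$$\Upsilon(a)\le\Upsilon(H)+C/\sqrt H,\qquad H/2\le a\le H.$$

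Apply this with $H=t,t/2,t/4,\dots$, and use $\Upsilon(t)\le C/\sqrt t$. Summing the geometric series gives $\Upsilon(a)\le C/\sqrt a$ for all $a\in(0,t]$. Hence $\|\lambda^k-\lambda^j\|^2\le C(t_k-t_j)$, and (18) follows from $\beta_i\le Ch_i$. $\square$

Next we construct a quantity that controls $V_k$ and is nearly nonincreasing. For any sequence $\{\zeta^k\}_{k\ge1}$, define the averages

$$\bar\zeta^1=\zeta^1,\qquad\bar\zeta^k=\tfrac12(\zeta^k+\bar\zeta^{k-1}).$$

For $k\ge3$,

$$\zeta^k=2\bar\zeta^k-\bar\zeta^{k-1}=\bar\zeta^k+\Delta\bar\zeta^k,\qquad\Delta\zeta^k=2\Delta\bar\zeta^k-\Delta\bar\zeta^{k-1}.\tag{20}$$

Put $\tau_k=h_k^\nu$ and $\varepsilon_k=\sqrt{\tau_k}\le1$. Condition (5) reads $\delta_k=o(\varepsilon_k)$.

**Lemma 2.** *If (5) holds, there are numbers $U_k,D_k\ge0$ such that, for all large $k$,*

$$U_k+D_k\le CN_k^2,\qquad V_k\le C(U_k+U_{k-1}),\qquad U_k\le C(V_k+D_k),\tag{21}$$

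$$\mu_k\big(\|\Delta r^k\|^2+\beta_k^{-2}\|\Delta d^k\|^2\big)\le C(D_k+D_{k-1}),\qquad\|\Delta^2\bar z^k\|^2\le CD_k+o(\tau_kN_k^2),\tag{22}$$

$$\Delta U_k+cD_k\le o(\varepsilon_k)\|\Delta\bar z^k\|^2+o(\tau_kN_k^2).\tag{23}$$

**Proof.** We use the following fact. If $\phi_k>0$ and $\liminf\phi_k/\phi_{k-1}\ge1$, then

$$\zeta^k=\tfrac12\zeta^{k-1}+O(\phi_k)\quad\Longrightarrow\quad\zeta^k=O(\phi_k),\tag{24}$$

and the same holds with $o$ in place of $O$. To see this, divide by $\phi_k$; the resulting recursive inequality eventually has contraction factor at most $3/4$. Since $\delta_k\to0$, the weight $\phi_k$ may be any product of powers of $\beta_k,\mu_k,h_k$ and a nonnegative power of $N_k$.

Let $\omega_k=N_k/\sqrt{\mu_k}$, so that $\|r^k\|,\|s^k\|\le\omega_k$. By (24), $\bar r^k=O(\omega_k)$ and $\bar d^k=O(\beta_k\omega_k)$. We claim that

$$\begin{aligned}\Delta\bar q^k&=\bar d^k/\beta_k+o(\varepsilon_k\omega_k),\\ \Delta\bar\lambda^k&=-\gamma\beta_k\bar r^k+o(\varepsilon_k\beta_k\omega_k),\\ \Delta\bar\eta^k&=\beta_k[(1-\gamma)\bar r^{k-1}-\bar r^k]+o(\varepsilon_k\beta_k\omega_k).\end{aligned}\tag{25}$$

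Let $\zeta^k$ be the remainder in one of these lines. By (12) and (20), $2\zeta^k-\zeta^{k-1}$ equals, respectively,

$$-\Delta(\beta_k^{-1})\,\bar d^{k-1},\qquad\gamma\,\Delta\beta_k\,\bar r^{k-1},\qquad-\Delta\beta_k\,[(1-\gamma)(r^{k-1}+\bar r^{k-2})-\bar r^{k-1}].$$

So (25) follows from (24) and $\delta_k=o(\varepsilon_k)$. Put $a^k=\Delta\bar r^k$ and $v^k=\Delta\bar d^k/\beta_k$. Taking differences in (25) gives

$$\begin{aligned}\Delta^2\bar q^k&=v^k+o(\varepsilon_k\omega_k),\\ \Delta^2\bar\lambda^k&=-\gamma\beta_ka^k+o(\varepsilon_k\beta_k\omega_k),\\ \Delta^2\bar\eta^k&=\beta_k[(1-\gamma)a^{k-1}-a^k]+o(\varepsilon_k\beta_k\omega_k).\end{aligned}\tag{26}$$

We now use monotonicity. The averages are convex combinations $\bar\zeta^k=\sum_j\pi_{kj}\zeta^j$. By (13),

$$G_k':=\sum_j\pi_{kj}\langle\xi^j,p^j\rangle-\langle\bar\xi^k,\bar p^k\rangle=\frac12\sum_{i,j}\pi_{ki}\pi_{kj}\langle\xi^i-\xi^j,p^i-p^j\rangle\ge0.$$

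Define $G_k''\ge0$ in the same way from $\eta$ and $q$. The recursion for the averages gives

$$X_k:=\langle\Delta\bar\xi^k,\Delta\bar p^k\rangle=G_k'-\tfrac12G_{k-1}',\qquad Y_k:=\langle\Delta\bar\eta^k,\Delta\bar q^k\rangle=G_k''-\tfrac12G_{k-1}''.$$

By (13) and (20),

$$0\le\langle\Delta\eta^k,\Delta q^k\rangle=2\langle\Delta^2\bar\eta^k,\Delta^2\bar q^k\rangle+2Y_k-Y_{k-1}.$$

With $G_k=G_k'+\frac12G_{k-1}''\ge0$, we therefore have

$$I_k:=X_k+Y_k+\langle\Delta^2\bar\eta^k,\Delta^2\bar q^k\rangle\ge X_k+\tfrac12Y_{k-1}=G_k-\tfrac12G_{k-1}.\tag{27}$$

Since $\bar\xi^k=\bar\eta^k+\bar d^k$ and $\bar p^k=\bar r^k-\bar q^k$, (25) shows that $X_k$ and $Y_k$ are $O(\beta_k\omega_k^2)$. By (24), so is $G_k$. Define

$$\begin{aligned}U_k&=\mu_k\Big(\gamma\|\bar r^k\|^2+\beta_k^{-2}\|\bar d^k\|^2+\kappa\|a^k\|^2+\tfrac32G_k/\beta_k\Big),\\ D_k&=\mu_k\Big(\|a^k\|^2+\|a^{k-1}\|^2+\|v^k\|^2+G_k/\beta_k\Big).\end{aligned}$$

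The bounds just obtained give the first estimate in (21). The other two, and the first estimate in (22), follow from (20) applied to $r^k$ and $d^k$. The second estimate in (22) follows from (26).

It remains to prove (23). We have

$$X_k+Y_k=\langle\Delta\bar\eta^k,a^k\rangle+\beta_k\langle v^k,a^k-\Delta\bar q^k\rangle.$$

Substitute (25) and (26) into $I_k$. The terms $\beta_k\langle a^k,v^k\rangle$ cancel, leaving

$$\begin{aligned}I_k={}&-\beta_k\langle\gamma\bar r^{k-1}+a^k,a^k\rangle-\langle v^k,\bar d^k\rangle+(1-\gamma)\beta_k\langle a^{k-1},v^k\rangle\\&+o(\varepsilon_k\beta_k\omega_k)(\|a^k\|+\|a^{k-1}\|+\|v^k\|)+o(\tau_k\beta_k\omega_k^2).\end{aligned}$$

The first line, multiplied by $2/\beta_k$, equals

$$-\gamma\Delta\|\bar r^k\|^2-\beta_k^{-2}\Delta\|\bar d^k\|^2-\big[(2-\gamma)\|a^k\|^2+\|v^k\|^2-2(1-\gamma)\langle a^{k-1},v^k\rangle\big].$$

The second line, multiplied by $2\mu_k/\beta_k$, is bounded by $o(1)(D_k+\tau_kN_k^2)$. Thus (14) and (27) yield

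$$\begin{aligned}&\mu_k\big(\gamma\Delta\|\bar r^k\|^2+\beta_k^{-2}\Delta\|\bar d^k\|^2+\kappa\Delta\|a^k\|^2\big)+\frac{\mu_k}{\beta_k}(2G_k-G_{k-1})\\&\qquad+c\mu_k(\|a^k\|^2+\|a^{k-1}\|^2+\|v^k\|^2)\le o(1)(D_k+\tau_kN_k^2).\end{aligned}$$

For large $k$ we have $\mu_k/\beta_k\le\frac32\mu_{k-1}/\beta_{k-1}$, and hence

$$\frac{\mu_k}{\beta_k}(2G_k-G_{k-1})\ge\frac32\Delta\Big(\frac{\mu_kG_k}{\beta_k}\Big)+\frac{\mu_kG_k}{2\beta_k}.$$

Move the other weights inside the differences, noting that $\mu_k\beta_k^{-2}=\beta_k^{-2}+\chi$. The term $\kappa\,\Delta\mu_k\|a^{k-1}\|^2$ is $o(1)D_k$. After absorbing all such terms on the left, we obtain

$$\Delta U_k+cD_k\le C\delta_k\big(\chi\beta_{k-1}^2\|\bar r^{k-1}\|^2+\beta_{k-1}^{-2}\|\bar d^{k-1}\|^2\big)+o(\tau_kN_k^2).$$

By (25), the expression in parentheses is at most $C\|\Delta\bar z^{k-1}\|^2+o(\tau_kN_k^2)$. Finally, $\Delta\bar z^{k-1}=\Delta\bar z^k-\Delta^2\bar z^k$, so (22) and $\delta_k=o(\varepsilon_k)$ give (23). $\square$

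The first term on the right of (23) contains only differences of $\bar z^k$, whose size is controlled by Lemma 1. This allows a summation by parts. Write $\hat D_k=D_k+D_{k-1}$.

**Lemma 3.** *Assume (5), and fix $T\ge1$. For all sufficiently large $J$, and all $K>J$ with $\sum_{k=J+1}^K\tau_k\le3T$,*

$$\sum_{k=J+1}^K\hat D_k\le CN_K^2,\qquad\sum_{k=J+1}^K\varepsilon_k\|\Delta z^k\|^2\le C\sqrt T\,N_K^2,\qquad U_K\le\min_{J\le k\le K}U_k+\frac{N_K^2}T.\tag{28}$$

**Proof.** All sums run over $J<k\le K$. The symbol $o(1)$ refers to $J\to\infty$ with $T$ fixed, uniformly in $K$. Put

$$N=N_K,\qquad\mathcal D=\sum D_k,\qquad S=\sum\varepsilon_k\|\Delta\bar z^k\|^2.$$

Summation by parts gives

$$S=\varepsilon_K\langle\Delta\bar z^K,\bar z^K\rangle-\varepsilon_J\langle\Delta\bar z^J,\bar z^J\rangle-\sum\langle\varepsilon_k\Delta^2\bar z^k+\Delta\varepsilon_k\,\Delta\bar z^{k-1},\bar z^{k-1}\rangle.$$

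By (18), $\|\bar z^k\|\le CN$ for $k\le K$. Also $|\Delta\varepsilon_k|\le C\delta_k\varepsilon_k=o(\tau_k)$, so $\sum|\Delta\varepsilon_k|=o(1)$. By (22), $\sum\|\Delta^2\bar z^k\|^2\le C\mathcal D+o(1)N^2$. The Cauchy–Schwarz inequality now gives

$$S\le CN^2+CN\sqrt T\,(\mathcal D+N^2)^{1/2}\le C\sqrt T\,(\mathcal D+N^2).$$

Summing (23) and using (21), we find

$$c\mathcal D\le U_J+o(1)(S+N^2)\le CN^2+o(1)\mathcal D.$$

Hence $\mathcal D\le CN^2$ and $S\le C\sqrt T N^2$ for large $J$. The first two estimates follow, because $D_J\le CN^2$ and $\Delta z^k=\Delta\bar z^k+\Delta^2\bar z^k$. Summing (23) from $k+1$ to $K$ gives $U_K\le U_k+o(1)N^2$, which proves the third. $\square$

These lemmas lead to our main result.

**Theorem 1.** *Let Assumption A hold, and let $\{\beta_k\}$ satisfy (5) and (6). If $\{\beta_k\}$ is bounded above or Slater's condition holds, then*

$$\lim_{k\to\infty}(1+\beta_k^2)\big(\|Ax^k+By^k-b\|^2+\|B(y^k-y^{k-1})\|^2\big)=0.$$

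*Consequently $\rho(w^k)\to0$, and $e(w^k)\to0$ in case (V). Under Slater's condition, $\{w^k\}$ is also bounded and $\operatorname{dist}(w^k,\mathcal W^*)\to0$.*

**Proof.** Fix $T\ge1$, put $H=T^{1/3}$, and let $K$ be large. Going backwards from $K$, form consecutive blocks of indices with $H\le\sum h_i\le2H$ on each block. Stop as soon as their union $(J,K]$ satisfies $\sum\tau_i\ge T$. Since $\tau_i\le h_i\le1$,

$$T\le\sum_{i=J+1}^K\tau_i\le3T.$$

By (6), this construction is possible for large $K$, and $J\to\infty$ as $K\to\infty$. So Lemma 3 applies. Write $N=N_K$. We claim that, for large $K$,

$$V_k+D_k\le CN^2/H\quad\text{for some }k\in(J,K].\tag{29}$$

*Case (V).* Here $\tau_i=h_i^2$. By (28), some block $(j,k]$ satisfies

$$\sum_{i=j+1}^k\hat D_i\le\frac{CN^2}T\sum_{i=j+1}^kh_i^2.$$

On this block $\sum\delta_i=o(1)$, because $\delta_i=o(h_i)$. Thus $\beta_i,\mu_i,h_i$ stay within a factor $2$ of $\beta_k,\mu_k,h_k$, and $H/2\le(k-j)h_k\le4H$. By the Cauchy–Schwarz inequality,

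$$\sum_{i=j+1}^k\hat D_i^{1/2}\le\frac{CN(k-j)h_k}{\sqrt T}\le\frac{CN}{\sqrt H}.$$

In particular $D_k\le CN^2/H$. Also, by (22),

$$\sqrt{\mu_k}\,\big(\|r^i-r^k\|+\beta_k^{-1}\|d^i-d^k\|\big)\le CN/\sqrt H,\qquad j<i\le k.\tag{30}$$

Let $\tilde r$ be the mean of the $r^i$ over the block with weights proportional to $\beta_i$. Let $\tilde d$ be the mean of the $d^i$ with weights proportional to $1/\beta_i$. We have $\gamma\sum\beta_ir^i=\lambda^j-\lambda^k$ and $\sum d^i/\beta_i=q^k-q^j$. By (16), (18) and the boundedness of $\mathcal Y$,

$$\sqrt{\mu_k}\,\|\tilde r\|\le\frac{CN\sqrt{H\mu_k}}{(k-j)\beta_k}\le\frac{CN}{\sqrt H},\qquad\frac{\sqrt{\mu_k}}{\beta_k}\|\tilde d\|\le\frac{C\sqrt{\mu_k}}{k-j}\le\frac CH.$$

Together with (30), these estimates give (29).

*Case (C).* Here $\tau_k=h_k$. Put

$$\Theta_k=\theta_1(x^k)+\theta_2(y^k),\qquad L_k=\Theta_k-\langle\eta^k,r^k\rangle.$$

By (17), $L_k=-\sigma(\lambda^k)+O(N_k)$. Hence (18) gives $|L_k-L_J|\le CN\sqrt T$ for $J\le k\le K$.

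The subgradient inequalities at iterations $k$ and $k-1$ give

$$0\le\langle\eta^k,\Delta r^k\rangle+\langle d^k,\Delta r^k-s^k\rangle-\Delta\Theta_k\le\langle\Delta\eta^k,\Delta r^k\rangle+\langle\Delta d^k,\Delta r^k-s^k\rangle.$$

We also have

$$\Delta\langle\eta^k,r^k\rangle=\langle\eta^k,\Delta r^k\rangle+\langle\Delta\eta^k,r^{k-1}\rangle,\qquad\Delta\eta^k=-\gamma\beta_kr^k-(1-\gamma)\Delta(\beta_kr^k).$$

Combining these relations yields

$$\Delta L_k=\beta_k(\gamma\|r^k\|^2-\|s^k\|^2)+\mathcal E_k,\tag{31}$$

where, by (16) and (22),

$$|\mathcal E_k|\le C\beta_k\omega_k\big(\|\Delta r^k\|+\beta_k^{-1}\|\Delta d^k\|+\delta_k\omega_k\big)\le Ch_kN\big(\hat D_k^{1/2}+\delta_kN\big).$$

With sums over $(J,K]$, (28) and the Cauchy–Schwarz inequality give $\sum|\mathcal E_k|\le C\sqrt TN^2$.

Let $\alpha_k=2/\mu_k-1\in(-1,1]$. A direct calculation shows that

$$\beta_k(\gamma\|r^k\|^2+\|s^k\|^2)=\alpha_k\beta_k(\gamma\|r^k\|^2-\|s^k\|^2)+\frac{2\beta_k}{\mu_k}\big(\gamma\chi\beta_k^2\|r^k\|^2+\|s^k\|^2\big).$$

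By (12), (16), (31) and $h_k\le\varepsilon_k$, it follows that

$$ch_kV_k\le\alpha_k\Delta L_k+|\mathcal E_k|+C\varepsilon_k\|\Delta z^k\|^2.$$

Since $|\Delta\alpha_k|\le C\delta_kh_k^2$, we have $\sum|\Delta\alpha_k|=o(1)$. Therefore

$$\sum\alpha_k\Delta L_k=\alpha_K(L_K-L_J)-\sum\Delta\alpha_k\,(L_{k-1}-L_J)\le CN\sqrt T.$$

Using (28) again, we get $\sum h_k(V_k+D_k)\le C\sqrt TN^2$. As $\sum h_k\ge T$ and $\sqrt T\ge H$, this proves (29).

In both cases, (21), (28) and (29) give $U_K\le CT^{-1/3}N_K^2$ for all large $K$. The number $T$ is arbitrary, so $U_K=o(N_K^2)$. By (21), $V_K=o(N_K^2)$.

If $N_K$ were unbounded, we would have $N_K=1+\sqrt{V_K}\to\infty$ along a subsequence, a contradiction. Thus $N_K$ is bounded and $V_K\to0$. The remaining assertions follow from (16), (18) and the closedness of the graphs. $\square$

We turn to monotone penalties, with no restriction on their jumps. A monotone sequence with a positive finite limit is covered by Theorem 1, so only the limits $0$ and $\infty$ remain. For arbitrary $\hat\lambda,\hat q\in\mathbb R^l$, put

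$$\begin{gathered}\Phi_k=\gamma^{-1}\|\lambda^k-\hat\lambda\|^2+\kappa\beta_k^2\|r^k\|^2,\qquad\Psi_k=\|q^k-\hat q\|^2,\qquad R_k=\|r^k\|^2+\|s^k\|^2,\\ \Gamma_k=\langle\xi^k-\hat\lambda,p^k+\hat q\rangle+\langle\eta^k-\hat\lambda,q^k-\hat q\rangle.\end{gathered}$$

For $w^*\in\mathcal W^*$, write $q^*=By^*-b$. If $(\hat\lambda,\hat q)=(\lambda^*,q^*)$, both terms of $\Gamma_k$ are nonnegative by monotonicity. The next lemma is essentially [5, Theorem 1], with $\Gamma_k$ retained and the reference point left free.

**Lemma 4.** *For all positive penalties and all $k\ge2$,*

$$\Delta\Phi_k+\beta_k^2\Delta\Psi_k+c\beta_k^2R_k+2\beta_k\Gamma_k\le0.\tag{32}$$

**Proof.** Adding $\langle\Delta\eta^k,s^k\rangle\ge0$ to $\Gamma_k$ and using (12) gives

$$\Gamma_k\le\langle\eta^k-\hat\lambda,r^k\rangle-\beta_k\langle s^k,q^k-\hat q\rangle+(1-\gamma)\beta_{k-1}\langle r^{k-1},s^k\rangle.$$

Multiply by $2\beta_k$ and insert the identities

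$$2\beta_k\langle\eta^k-\hat\lambda,r^k\rangle=-\gamma^{-1}\Delta\|\lambda^k-\hat\lambda\|^2-(2-\gamma)\beta_k^2\|r^k\|^2,\qquad2\langle s^k,q^k-\hat q\rangle=\Delta\Psi_k+\|s^k\|^2.$$

Then apply (14) with $a=\beta_kr^k$, $a'=\beta_{k-1}r^{k-1}$ and $v=d^k$. $\square$

**Theorem 2.** *Let Assumption A hold, let $\mathcal W^*\ne\emptyset$, and let $\{\beta_k\}$ be monotone and satisfy (6).*

*(a) If $\beta_k\to0$, then $\lambda^k\to\lambda^*$ for some $w^*\in\mathcal W^*$.*

*(b) If $\beta_k\to\infty$, then $\lambda^k/\beta_k\to0$, and some cluster point of $\{(x^k,y^k)\}$ solves the problem. If, in addition, every solution has a multiplier, then $(Ax^k,By^k)\to(Ax^*,By^*)$ for some $w^*\in\mathcal W^*$.*

**Proof.** Take any $w^*\in\mathcal W^*$ as the reference point.

(a) By (32), $\Phi_k+\beta_k^2\Psi_k$ is nonincreasing, and $\sum\beta_k^2R_k$ and $\sum\beta_k\Gamma_k$ are finite. Since $r^k$ and $q^k$ are bounded, $\|\lambda^k-\lambda^*\|$ converges. This holds for every $w^*\in\mathcal W^*$, so it suffices to show that one cluster point of $\{\lambda^k\}$ is the multiplier part of a point of $\mathcal W^*$.

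In case (V), (6) gives a subsequence on which $R_k\to0$, and hence $\rho(w^k)\to0$. Its cluster points lie in $\mathcal W^*$.

In case (C), (6) gives a subsequence on which $\Gamma_k\to0$ and $\lambda^k\to\lambda^\infty$. Along it, $\xi^k$ and $\eta^k$ also tend to $\lambda^\infty$. The subgradient inequalities at $x^k$ and $x^*$ give, for every $x$,

$$\theta_1(x)\ge\theta_1(x^*)+\langle\lambda^*,p^k-Ax^*\rangle+\langle\xi^k,Ax-p^k\rangle\ge\theta_1(x^*)+\langle\xi^k,Ax-Ax^*\rangle-\Gamma_k.$$

Thus $A^T\lambda^\infty\in\partial\theta_1(x^*)$. In the same way $B^T\lambda^\infty\in\partial\theta_2(y^*)$, so $(x^*,y^*,\lambda^\infty)\in\mathcal W^*$.

(b) Keep $\hat q=q^*$, and write $E_k(\hat\lambda)=\Phi_k/\beta_k^2+\Psi_k$. By (32),

$$\Delta E_k(\hat\lambda)+cR_k+2\Gamma_k(\hat\lambda)/\beta_k\le0.\tag{33}$$

Taking $\hat\lambda=\lambda^*$, we see that $E_k(\lambda^*)$ decreases to a limit $E_\infty$, that $\lambda^k/\beta_k$ is bounded, and that $\sum R_k$ and $\sum\Gamma_k/\beta_k$ are finite.

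Suppose that $(\lambda^k/\beta_k,q^k)\to(\zeta,q^\infty)$ along a subsequence. Along it, $\xi^k/\beta_k\to\zeta$, $\eta^k/\beta_k\to\zeta$ and $p^k\to-q^\infty$. Also

$$E_\infty=\gamma^{-1}\|\zeta\|^2+\|q^\infty-q^*\|^2.$$

Add the inequalities (13) with $i=k$, divide by $\beta_k$, and pass to the limit. This gives $\langle\zeta,r^j\rangle\le0$ for every $j$. Hence, for every $t\ge0$,

$$\Gamma_j(\lambda^*+t\zeta)=\Gamma_j(\lambda^*)-t\langle\zeta,r^j\rangle\ge0.$$

By (33), $E_j(\lambda^*+t\zeta)$ is nonincreasing in $j$. Its limit is again $E_\infty$, because $\beta_j\to\infty$. Choosing $j=k$ and $t=\beta_k$ along the subsequence gives

$$E_\infty\le E_k(\lambda^*+\beta_k\zeta)\longrightarrow\|q^\infty-q^*\|^2.$$

Therefore $\zeta=0$. We have shown that $\lambda^k/\beta_k\to0$, and hence that $\|q^k-q^*\|$ converges for every $w^*\in\mathcal W^*$.

In case (V), $\sum R_k<\infty$ and $\sum\beta_k^{-2}=\infty$. So there is a subsequence on which $\beta_k^2R_k\to0$ and $u^k=(x^k,y^k)\to u^\infty\in\Omega$. For $u\in\Omega$, (8) and (9) give

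$$\langle u-u^k,F(u^k)\rangle\ge\langle d^k,Ax-p^k\rangle-\langle\eta^k/\beta_k,\beta_kr^k\rangle.$$

The right side tends to zero along the subsequence, so $u^\infty$ solves (1).

In case (C), there is a subsequence on which $\Gamma_k\to0$ and $u^k\to u^\infty\in\Omega$. The subgradient inequalities give

$$\Gamma_k\ge\theta_1(x^k)+\theta_2(y^k)-\theta_1(x^*)-\theta_2(y^*)-\langle\lambda^*,r^k\rangle,$$

so $u^\infty$ solves (7).

If $u^\infty$ has a multiplier, choose $w^*$ with $u^*=u^\infty$. The limit of $\|q^k-q^*\|$ is then zero, and $r^k\to0$ completes the proof. $\square$

**Remark 3.** Part (b) in case (C) uses compactness only to solve the subproblems and to bound $u^k$. It remains valid for arbitrary closed proper convex $\theta_1,\theta_2$ if $\mathcal W^*\neq\emptyset$ and $A,B$ have full column rank. The subproblems are then strongly convex, (33) bounds $u^k$, and lower semicontinuity suffices in the last limit. No bound on subgradients is needed.

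We now show that (6) is necessary in both theorems.

**Theorem 3.** *Let $0<\gamma<(1+\sqrt5)/2$. Suppose that $\{\beta_k\}$ is monotone or satisfies $\delta_k\to0$, and that $\sum h_k^\nu<\infty$. Then there is a problem satisfying Assumption A and Slater's condition, of type (V) if $\nu=2$ and of type (C) if $\nu=1$, with $n=m=l=2$, $A=B=I$ and $\mathcal W^*=\{0\}$, on which the method fails. More precisely, for a suitable starting point,*

$$\inf_k\|(x^k,y^k)\|>0,\qquad\liminf_{k\to\infty}\rho(w^k)>0.$$

*Also $\liminf\|e(w^k)\|>0$ in case (V), and $\inf\|\lambda^k\|>0$ if $\beta_k\to0$.*

**Proof.** Since $h_k\to0$, the hypothesis implies that either $\beta_k\to\infty$ or $\beta_k\to0$. Let $b=0$, and let $\mathcal X$ be the closed unit disc. If $\nu=2$, let $M$ be the rotation through a right angle. If $\nu=1$, let $M$ be a positive multiple of $I$, specified below; it is then the gradient of a convex quadratic. Slater's condition holds in both examples, and the subproblems have unique solutions because $A=B=I$.

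Suppose that $\beta_k\to\infty$. Take $\mathcal Y=\mathcal X$, $f=0$ and $g(y)=My$, with $M=I$ if $\nu=1$. At a point of $\mathcal W^*$,

$$\langle\lambda,x\rangle=\|\lambda\|,\qquad\langle\lambda,y\rangle=\langle My,y\rangle+\|\lambda-My\|.$$

These numbers sum to zero, so $\mathcal W^*=\{0\}$. Put $\lambda^0=0$, and define

$$y^k=\beta_k(M+\beta_kI)^{-1}y^{k-1},\qquad x^k=\lambda^{k-1}/\beta_k-y^{k-1},\qquad\lambda^k=(1-\gamma)\lambda^{k-1}+\gamma My^k.$$

The ratio $\|y^k\|/\|y^{k-1}\|$ equals $(1+\beta_k^{-\nu})^{-1/\nu}<1$. Since $|1-\gamma|<1$ and $\inf\beta_k>0$, all three sequences are bounded by a fixed multiple of $\|y^0\|$. For small $y^0\ne0$, the points $x^k,y^k$ lie in the disc, and (8)–(10) hold. As $\sum\beta_k^{-\nu}<\infty$, the product of the ratios is positive. Hence $\inf\|y^k\|>0$.

Suppose that $\beta_k\to0$. Take $\mathcal Y=\{0\}$, $g=0$ and $f(x)=Mx$. If $\nu=1$, take $M=\beta_{\max}I$, where $\beta_{\max}=\max_k\beta_k$. Again $\mathcal W^*=\{0\}$. For small $\lambda^0\ne0$, the iterates satisfy $x^k=(M+\beta_kI)^{-1}\lambda^{k-1}$, and

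$$\frac{\|\lambda^k\|^2}{\|\lambda^{k-1}\|^2}=1-\frac{\gamma(2-\gamma)\beta_k^2}{1+\beta_k^2}\quad(\nu=2),\qquad\frac{\|\lambda^k\|}{\|\lambda^{k-1}\|}=1-\frac{\gamma\beta_k}{\beta_{\max}+\beta_k}\quad(\nu=1).$$

These factors lie in $(0,1)$, and their product is positive because $\sum\beta_k^\nu<\infty$. Thus $\lambda^k$ and $x^k$ stay away from zero.

In both examples $\{w^k\}$ is bounded and has no cluster point in $\mathcal W^*$. The assertions about $\rho$ and $e$ follow from the closedness of the graphs and the continuity of $e$. $\square$

**Remark 4.** Condition (5) cannot simply be deleted from Theorem 1, even for monotone penalties. Take $\mathcal X=[-1,1]$, $\mathcal Y=\{0\}$, $A=B=1$, $b=0$, $f=g=0$, $\gamma=1/2$ and $\lambda^0=1$. Then $r^k=x^k=\min\{1,\lambda^{k-1}/\beta_k\}$ and $\lambda^k\ge\lambda^{k-1}/2>0$. Choose the penalties in stages, starting with $\beta=1$. Each stage lasts $\lceil\beta^{-2}\rceil$ iterations, after which $\beta$ is replaced by the smaller of $\beta/2$ and the current multiplier. Then (6) holds, but $r^k=1$ at the start of every stage.

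We do not know whether (5) can be weakened to $\delta_k\to0$, or whether Slater's condition is needed in Theorem 1 for unbounded penalties. That theorem also does not assert convergence of $\{w^k\}$ to a single point.

Two special cases follow at once. In the first, $h_k$ is bounded away from zero, so (6) is automatic and (5) reduces to $\delta_k\to0$.

**Corollary 1.** *Let Assumption A hold. If $0<\inf\beta_k\le\sup\beta_k<\infty$ and $\beta_k-\beta_{k-1}\to0$, however slowly, then $\rho(w^k)\to0$.*

For $\beta_k=\beta k^\alpha$ we have $\delta_k=O(1/k)$, so Theorems 1 and 3 give the second.

**Corollary 2.** *Let $\beta_k=\beta k^\alpha$ with $\beta>0$. Then $\rho(w^k)\to0$ for every starting point and every problem of type (V) satisfying Slater's condition if and only if $|\alpha|\le1/2$. For problems of type (C) satisfying Slater's condition, the exact range is $|\alpha|\le1$. When $\alpha\le0$, Slater's condition may be omitted.*

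Under Slater's condition, Theorem 1 also covers $\beta_k=k^{(\sin\log k)/2}$. This sequence has $h_k\ge k^{-1/2}$ and $\delta_k=O(k^{-1}\log k)$, and it accumulates at both zero and infinity.
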